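# A Finite-Size and Universality Analysis for Nonlinear One-Bit Precoding over Real-Valued Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies convex-relaxation-then-quantization (CRQ) one-bit precoding in a real-valued downlink with $K$ users and a proportional number of antennas. Wu, Ma, Liu, and Clerckx showed that, for i.i.d. Gaussian channels and a positive $\ell_2$ regularization parameter, the empirical distribution of the received signals converges to that of a scalar Gaussian model. We strengthen this theorem in two ways, both allowing the $\ell_2$ term to vanish, as it does in SQUID. First, for i.i.d. Gaussian channels and binary symbols, the joint law of any $m$ received signals is within $O(m/K)$ in total variation of $m$ independent scalar models. This order is attained for all $m\ge2$ under an explicit condition, which SQUID satisfies at small load. Each user's symbol error probability is therefore within $O(1/K)$ of its prediction. Empirical averages converge at the optimal rate $K^{-1/2}$. Second, for bounded symbols, the same empirical limit holds in probability for i.i.d. channel coefficients drawn from any centered law with finite, nonzero variance.

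**Index Terms:** Finite-size analysis, nonlinear one-bit precoding, universality.

## 1. Introduction

In massive multi-input multi-output systems, the cost and power of the digital-to-analog converters (DACs) grow with the array. One-bit DACs reduce both, but they confine the transmit vector to a discrete set.

The simplest way to meet this constraint is to quantize the output of a linear precoder. Such schemes can be analyzed by random matrix theory [4]. Nonlinear precoders, such as SQUID [3], solve an optimization problem for each symbol vector. They usually perform better, but their output has no closed form.

Wu, Ma, Liu, and Clerckx [1], [2] analyzed a class of nonlinear precoders based on convex-relaxation-then-quantization (CRQ). Using approximate message passing (AMP), they proved that averages over the users converge to those of a scalar Gaussian model. Their theorem gives no convergence rate, and it assumes Gaussian fading. It also requires a strictly positive $\ell_2$ regularization parameter, which excludes SQUID itself.

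In this paper, we address these three points within the same real-valued model. For i.i.d. Gaussian channels, we bound the finite-size error of the scalar model for every group of users, and we give matching lower bounds under an explicit parameter condition. We then show that the empirical limit persists for independent non-Gaussian coefficients under a second-moment condition.

## 2. System Model and Problem Formulation

A base station with $N$ antennas serves $K$ single-antenna users, who receive
$$y=Hx_T+n .$$
Here $H\in\mathbb R^{K\times N}$ is the channel, with rows $h_k^T$. The transmit vector is $x_T\in\{-1,1\}^N$, and $n\sim\mathcal N(0,\sigma^2I)$ is independent noise. We write $w=Hx_T$ for the noiseless received vector.

For a symbol vector $s\in\mathbb R^K$, the minimum mean square error design is
$$\min_{\xi\in\mathbb R,\ x_T\in\{-1,1\}^N}\ \|s-\xi Hx_T\|^2+\sigma^2K\xi^2. \tag{1}$$
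The following scheme relaxes (1) in the variable $x=\xi x_T$.

**Definition 1** (CRQ precoding [1]). Given $\rho\ge0$ and $\lambda>0$, transmit $x_T=\operatorname{sgn}(\hat x)$, where $\operatorname{sgn}(0)=1$ and $(\hat x,\hat a)$ solves
$$\min_{x,a:\ \|x\|_\infty\le a}\ L(x,a):=\|s-Hx\|^2+\rho\|x\|^2+\Lambda a^2,\qquad \Lambda=N\lambda. \tag{2}$$
If there are several solutions, any measurable choice is allowed.

**Remark 1.** SQUID corresponds to $\rho=0$ and $\lambda=\sigma^2K/N$. Multiplying $s$ by a positive number does not change $x_T$, so a nonzero $s$ can always be normalized to $\|s\|^2=K$.

## 3. Main Results

### 3.1. Preliminaries

Fix $B>1$. The letters $c,C$ denote positive constants that depend only on $B$, unless stated otherwise. Throughout, $K$ is sufficiently large in terms of $B$.

**Assumption 1.**

(i) $\delta:=K/N$ and $\lambda$ lie in $[1/B,B]$, and $\rho\in[0,B]$.

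(ii) The entries of $H$ are i.i.d. $\mathcal N(0,1/K)$.

(iii) The vector $s$ is deterministic, with $\|s\|^2=K$.

Random symbols independent of $H$ are covered by conditioning. Binary phase shift keying (BPSK) means $s\in\{-1,1\}^K$.

**Assumption 2.** Parts (i) and (iii) above hold, and $\|s\|_\infty\le B$. The entries of $H$ are independent, with mean zero and variance $1/K$. The variables $KH_{ki}^2$ are uniformly integrable over $k$, $i$, and $N$.

The channel condition in Assumption 2 holds whenever the $\sqrt K H_{ki}$ are i.i.d. from a fixed law with mean zero and variance one.

Let $Z\sim\mathcal N(0,1)$, with density $\phi$ and tail function $Q$. For $\theta\ge0$, put
$$P_0(\theta)=\mathbb P(|Z|\le\theta),\quad P_1(\theta)=\mathbb E(|Z|-\theta)_+,\quad P_2(\theta)=\mathbb E\min\{Z^2,\theta^2\}.$$
Gaussian integration by parts gives $P_0=P_2+\theta P_1$.

**Lemma 1.** For $\delta,\lambda>0$ and $\rho\ge0$, the equations
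$$\lambda\theta=(\rho+\kappa)P_1(\theta),\qquad \delta(1-\kappa)(\rho+\kappa)=\kappa P_0(\theta) \tag{3}$$
have a unique solution $(\kappa_*,\theta_*)\in(0,1)\times(0,\infty)$. It is continuous in $(\delta,\lambda,\rho)$.

*Proof.* For $\kappa>0$, the first equation has a unique root $\Theta(\kappa)$, which is smooth and increasing in $\kappa$. The function
$$G(\kappa)=\delta(1-\kappa)(1+\rho/\kappa)-P_0(\Theta(\kappa))$$
satisfies $G'\le-\delta$, $G(0+)>0$, and $G(1)<0$. It therefore has a unique zero, and the implicit function theorem gives continuity. ∎

Define $\gamma_*=\rho/\kappa_*$ and
$$\tau_*^{-2}=1-\frac{P_2(\theta_*)}{\delta(1+\gamma_*)^2},\qquad a_*=\frac{\tau_*\theta_*}{1+\gamma_*}.$$
The first expression is positive because $P_2(\theta_*)\le P_0(\theta_*)=\delta(1-\kappa_*)(1+\gamma_*)$. Let $\hat X$ be the projection of $\tau_*Z/(1+\gamma_*)$ onto $[-a_*,a_*]$, and set
$$\bar\alpha=\sqrt{\frac2\pi}\,\frac1{\delta\tau_*},\qquad \bar\beta=\frac1\delta\,\mathbb E(\bar\alpha|\hat X|-1)^2 . \tag{4}$$
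By compactness, $\kappa_*$, $a_*$, $\bar\alpha$, $\bar\beta$, and $\operatorname{Var}|\hat X|$ lie in $[c,C]$.

For $\rho>0$, these are the constants of [1]. Indeed, $(\tau_*,\gamma_*)$ solves the fixed-point equations of [1, Lemma 1] at $a=a_*$. Moreover, $a_*$ and the amplitude used there both equal the limit of $\|\hat x\|_\infty$, by Proposition 1 below and [2, Proposition 1].

Finally, call $\psi:\mathbb R^2\to\mathbb R$ pseudo-Lipschitz if $|\psi(u)-\psi(v)|\le L_\psi(1+\|u\|+\|v\|)\|u-v\|$. For such $\psi$, write
$$\Psi(w)=\frac1K\sum_{k=1}^K\Big[\psi(w_k,s_k)-\mathbb E\,\psi(\bar\alpha s_k+\bar\beta^{1/2}Z,s_k)\Big].$$
The Cauchy–Schwarz inequality gives
$$|\Psi(w)-\Psi(\tilde w)|\le CL_\psi\Big(1+\frac{\|w\|+\|\tilde w\|}{\sqrt K}\Big)\frac{\|w-\tilde w\|}{\sqrt K}. \tag{5}$$

### 3.2. Main Results

The first theorem compares $w$ with the scalar model at finite size.

**Theorem 1.** Under Assumption 1, CRQ precoding has the following properties.

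(i) For every set $\mathcal I$ of $m$ users,
$$d_{\rm TV}\big(\operatorname{Law}(w_{\mathcal I}),\ \mathcal N(\bar\alpha s_{\mathcal I},\bar\beta I_m)\big)\le C\,\frac{m+\|s_{\mathcal I}\|^2}{K}. \tag{6}$$

(ii) On an extended probability space, there is $z\sim\mathcal N(0,I_K)$ such that
$$\mathbb P\big(\|w-\bar\alpha s-\bar\beta^{1/2}z\|>t\big)\le Ce^{-ct^2},\qquad 0\le t\le\sqrt K. \tag{7}$$

(iii) Suppose that $s$ is BPSK and that $\delta\bar\alpha^2\ge2\bar\beta+\epsilon$ for some $\epsilon>0$. Then the distance in (6) is at least $c_\epsilon m/K$ for all $2\le m\le K$ and $K\ge K_\epsilon$. Here $c_\epsilon>0$ and $K_\epsilon$ depend only on $B$ and $\epsilon$.

*Proof.* See Section 4. ∎

Thus any $o(K)$ BPSK users see asymptotically independent scalar channels. The norm in (7) is not normalized: the total squared error over all $K$ users is bounded in probability.

**Corollary 1.** Under Assumption 1, the following hold.

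(i) For every pseudo-Lipschitz $\psi$ and $0\le t\le\sqrt K$,
$$\mathbb P\big(|\Psi(w)|>L_\psi t/\sqrt K\big)\le Ce^{-ct^2}.$$
This rate is optimal for all admissible parameters: for $\psi(u,v)=uv$, one has $\mathbb P(|\Psi(w)|\ge c/\sqrt K)\ge c$.

(ii) For BPSK, the symbol error probability (SEP) of every user $k$ satisfies
$$\left|\mathbb P(\operatorname{sgn}(y_k)\ne s_k)-Q\Big(\bar\alpha\big/\sqrt{\bar\beta+\sigma^2}\Big)\right|\le \frac CK .$$

Part (i), the Borel–Cantelli lemma, and the law of large numbers for the symbols recover [1, Theorem 1].

**Remark 2.** The condition in Theorem 1(iii) holds for SQUID, with fixed $\sigma>0$, at every sufficiently small load. To see this, let $\rho=0$, keep $\lambda$ bounded, and let $\delta\to0$ in (3). Then $\kappa_*\to0$, $\theta_*\sim\delta\sqrt{\pi/2}$, and $\tau_*\to1$. Also $\bar\alpha|\hat X|=\sqrt{2/\pi}\min\{|Z|,\theta_*\}/\delta\to1$ boundedly. Hence $\delta\bar\beta\to0$, whereas $\delta^2\bar\alpha^2\to2/\pi$.

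A total variation bound cannot hold for all channel laws, since $w_k$ is discrete when $H$ is. The empirical limit, however, is universal.

**Theorem 2.** Under Assumption 2, $\Psi(w)\to0$ in probability as $K\to\infty$, for every pseudo-Lipschitz $\psi$. For BPSK, the SEP averaged over the users is $Q\big(\bar\alpha/\sqrt{\bar\beta+\sigma^2}\big)+o(1)$.

*Proof.* See Section 5. ∎

We close this section with the nearest related work. The long version [2] of [1] also treats quantizers other than the sign, which we do not. Its limit theorem is likewise stated for Gaussian channels and $\rho>0$. For a fixed box constraint, Ma, Kammoun, Alouini, and Al-Naffouri [5, Theorem 7] bound the probability of an empirical Wasserstein error of order $\epsilon$ by $C\epsilon^{-6}e^{-cN\epsilon^{12}}$. This controls empirical averages to about $N^{-1/12}$, compared with $N^{-1/2}$ in Corollary 1. Reeves [9] obtains dimension-free Gaussian couplings for iterates of first-order methods, whereas (7) concerns a discontinuous function of an exact optimizer.

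Several ingredients of the proofs come from other problems. Hu and Lu [6] absorb a removed column into a Gaussian observation when analyzing box-relaxation detection. Zhou [7] changes variables through the optimality conditions. Zhang and Li [8] describe a matrix conditioned on linear programming solutions as a determinant-weighted Gaussian, and prove sub-Gaussian universality in that setting. Our stability argument follows ideas of [10], [11], and our use of Lindeberg's principle follows [12], [13]. The work specific to the present paper is to obtain $O(1/K)$ bias bounds in the presence of the sign function and the optimized amplitude, uniformly down to $\rho=0$.

## 4. Proof of Theorem 1

There are two difficulties. First, the sign function amplifies any Euclidean approximation error in $\hat x$. Second, an error of order $1/K$ is smaller than the random fluctuations, so concentration alone cannot yield it. We deal with both through exact identities.

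In this section, $(x,a)$ is the solution of (2) with the least $\|x\|$, and $r=s-Hx$. A quantity is *negligible* if it is $O(e^{-cN})$. Define
$$\alpha_K=\frac{s^Tw}{\sqrt K\|s\|},\qquad \beta_K=\frac{\|w\|^2-K\alpha_K^2}{K-1}. \tag{8}$$
Scaling $s$ scales $x$, and replacing $(s,H)$ by $(Os,OH)$ with $O$ orthogonal leaves $x$ unchanged. Hence the law of $(\alpha_K,\beta_K,x/\|s\|)$ is the same for every $s\neq0$. **In Propositions 1 and 2 and their proofs, we therefore take $s\sim\mathcal N(0,I_K)$, independent of $H$.**

We call a random vector $Y$ of fixed dimension *regular around* $y_0$ if $\mathbb E\|Y\|^8\le C$ and
$$\|\mathbb EY-y_0\|\le C/N,\qquad \mathbb P(\|Y-y_0\|>t)\le Ce^{-cNt^2}\quad(0\le t\le1).$$
Suppose that $\tilde Y$ has a bounded eighth moment and equals $F(Y)$ whenever $\|Y-y_0\|\le c$, where $F$ has bounded $C^2$ norm on that ball. Then Taylor's formula shows that $\tilde Y$ is regular around $F(y_0)$.

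*Step 1: Analyze the relaxed solution.* Put $\varsigma_*=\kappa_*\tau_*$ and
$$\chi=\frac{\|s\|^2}K,\quad \kappa=\frac{s^Tr}K,\quad \varsigma=\frac{\|r\|}{\sqrt K},\quad \ell=\frac{\|x\|_1}N,\quad p=\frac{\|x\|^2}N .$$
With $M=2+\sqrt B$, the event $\mathcal B=\{3/4\le\sqrt\chi\le5/4,\ \|H\|\le M\}$ has a negligible complement.

**Proposition 1.**

(i) The vector $(\chi,\kappa,\varsigma,a,\ell,p)$ is regular around $(1,\kappa_*,\varsigma_*,a_*,\mathbb E|\hat X|,\mathbb E\hat X^2)$.

(ii) On an event $\mathcal G\subset\mathcal B$ with negligible complement, every feasible $(\tilde x,\tilde a)$ with $\tilde a\le2B$ satisfies
$$L(\tilde x,\tilde a)-L(x,a)\ge c\|\tilde x-x\|^2. \tag{9}$$

(iii) For every $\epsilon>0$ there is $t>0$ such that $\#\{i:|x_i|\le t\}\le\epsilon N$ with probability tending to one.

By (ii), the solution is unique outside a negligible event, so the choice in Definition 1 is immaterial.

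*Step 2: Analyze the quantized solution.*

**Proposition 2.** The vector $(\alpha_K,\beta_K)$ is regular around $(\bar\alpha,\bar\beta)$.

Section 4.3 derives Theorem 1 from Proposition 2.

### 4.1. Proof of Proposition 1

**Optimality conditions.** There are multipliers $\mu_i\ge0$ such that
$$v:=H^Tr,\quad v_i=\rho x_i+\mu_i\operatorname{sgn}(x_i),\quad \mu_i(a-|x_i|)=0,\quad \sum_i\mu_i=\Lambda a. \tag{10}$$
In particular, $\mu_i=(|v_i|-\rho a)_+$ and
$$s^Tr=\|r\|^2+\rho\|x\|^2+\Lambda a^2=\min L\le\|s\|^2. \tag{11}$$
For feasible $(\tilde x,\tilde a)$ and $\Delta=\tilde x-x$, expanding $L$ and using (10) gives
$$L(\tilde x,\tilde a)-L(x,a)=\|H\Delta\|^2+\rho\|\Delta\|^2+\Lambda(\tilde a-a)^2+2\sum_i\mu_i\big(\tilde a-\operatorname{sgn}(x_i)\tilde x_i\big). \tag{12}$$
All terms on the right are nonnegative. Thus all solutions have the same $r$ and $a$.

On $\mathcal B$ we have $\|s\|\le\|r\|+M\sqrt N a$, so (11) gives $\|s\|^2\le(1+M^2/\lambda)s^Tr$. Consequently, on $\mathcal B$,
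$$q:=(\chi,\kappa,\varsigma,a)\in\mathcal K:=[1/4,4]\times[c,4]\times[c,2]\times[0,2B].$$
The variables below are bounded by polynomials in $\|s\|$ and $\|H\|$. Restricting their expectations to $\mathcal B$ therefore has a negligible effect.

**Removing one antenna.** Write $H=[g,H']$. For $b\in\mathbb R^K$ and $\nu\ge0$, consider
$$\min_{\|x'\|_\infty\le \tilde a}\ \|b-H'x'\|^2+\rho\|x'\|^2+\Lambda\tilde a^2-2\nu\tilde a. \tag{13}$$
Let $R(b,\nu)$ be its optimal residual $b-H'x'$, and $A(b,\nu)$ its optimal amplitude.

Completing the square in $\tilde a$ shows that $(b,\nu/\sqrt\Lambda)\mapsto(b-R,\sqrt\Lambda A)$ is the proximal map of a closed convex function. Hence $R$ and $\sqrt\Lambda A$ are $1$-Lipschitz in $(b,\nu/\sqrt\Lambda)$, and $A$ is nondecreasing in $\nu$. Both vanish at the origin. Comparing the optimality conditions of (2) and (13) gives
$$r=R(s-x_1g,\mu_1),\qquad a=A(s-x_1g,\mu_1). \tag{14}$$

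The next lemma expresses threshold events for $x_1$ and $\mu_1$ through one inner product. For $t>0$, put
$$b=s-tg,\qquad D=g^TR(b,\nu)-\rho t-\nu .$$

**Lemma 2.** Suppose that $\|g\|\le\sqrt\Lambda/2$.

(i) If $\nu=0$, $t\le A(b,0)$, $t\ne x_1$, and $D\ne0$, then $x_1>t$ if and only if $D>0$.

(ii) The set of $t$ with $A(s-tg,0)<t<x_1$ has length at most $2\mu_1/\Lambda$.

(iii) For $\nu>0$, the equation $t=A(s-tg,\nu)$ has a unique root, which is positive. If $D\ne0$ at this root, then $D>0$ if and only if $x_1>0$ and $\mu_1>\nu$.

*Proof.* In cases (i) and (iii), extend a solution of (13) by the first coordinate $t$. The resulting point is feasible for (2). It satisfies the optimality conditions for the objective $L(\tilde x,\tilde a)+2D\tilde x_1$, with multiplier $\nu$ on the first coordinate. Comparing it with $(x,a)$ gives $D(x_1-t)\ge0$, and shows that it solves (2) if $x_1=t$. This proves (i).

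For $t$ as in (ii), the Lipschitz property and (14) give
$$x_1\le a\le t+(x_1-t)/2+\mu_1/\Lambda,$$
so $x_1-t\le2\mu_1/\Lambda$.

For (iii), the function $F(u)=u-A(s-ug,\nu)$ is increasing with slope at least $1/2$. Its root $t$ is positive since $A\ge\nu/\Lambda$. There are three cases.

- If $x_1>t$, then $D>0$ and $A(s-x_1g,\nu)<x_1\le A(s-x_1g,\mu_1)$. Hence $\mu_1>\nu$.
- If $x_1<t$, then $D<0$. Having $x_1>0$ and $\mu_1>\nu$ would give $x_1=a\ge A(s-x_1g,\nu)$, contradicting $F(x_1)<0$.
- If $x_1=t$, then $r=R(b,\nu)$, and (10) gives $D=\mu_1-\nu$. ∎

**Mean values.** Let
$$\bar q=(\bar\chi,\bar\kappa,\bar\varsigma,\bar a)=\mathbb E[q\mid\mathcal B],\quad V=\mathbb E[\|q-\bar q\|^2\mid\mathcal B],\quad \bar\theta=(\rho+\bar\kappa)\bar a/\bar\varsigma .$$

**Lemma 3.** Fix $\nu\in(0,1]$ and a smooth function $f$ of polynomial growth. The following hold with errors $O(1/N+V)$, where the constant in (16) also depends on $f$:
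$$\mathbb P(\mu_1\le\nu)\approx P_0(\bar\theta+\nu/\bar\varsigma),\qquad \mathbb E\mu_1\approx\bar\varsigma P_1(\bar\theta), \tag{15}$$
$$\mathbb Ef(|x_1|)\approx\mathbb Ef\Big(\min\Big\{\frac{\bar\varsigma|Z|}{\rho+\bar\kappa},\bar a\Big\}\Big), \tag{16}$$
$$\mathbb E[x_1g^Ts]\approx\frac{\bar\kappa P_0(\bar\theta)}{\rho+\bar\kappa}. \tag{17}$$

*Proof.* (a) *A Gaussian identity.* Put $K_t=K+t^2$. Completing the square shows that the density of $(s,g)$ at the point $(b+tg,g)$ equals $\pi_t(b)\pi_t(g\mid b)$, where
$$\pi_t=\mathcal N\big(0,(K_t/K)I\big),\qquad \pi_t(\cdot\mid b)=\mathcal N\big(-tb/K_t,\ I/K_t\big). \tag{18}$$
Under $\pi_t(\cdot\mid b)$, with $R=R(b,\nu)\neq0$, the variable $D$ is a nondegenerate Gaussian, and
$$\mathbb P(D>0\mid b,H')=Q\Big(\frac{\rho t+\nu+t\,b^TR/K_t}{\|R\|/\sqrt{K_t}}\Big). \tag{19}$$

Let $\mathcal B'=\{1/2\le\|b\|/\sqrt K\le2,\ \|H'\|\le M\}$, and define
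$$q'(b)=(\chi',\kappa',\varsigma',a')=\Big(\frac{\|b\|^2}K,\ \frac{b^TR(b,0)}K,\ \frac{\|R(b,0)\|}{\sqrt K},\ A(b,0)\Big).$$
On $\mathcal B'$ we have $q'\in\mathcal K$, by the argument used for $q$. Put
$$W(t)=e^{t^2(\chi'-1)/2},\qquad u(t)=(\rho+\kappa')t/\varsigma'.$$
For bounded $t$, we have $\pi_t(b)/\pi_0(b)=W(t)+O(1/N)$ on $\mathcal B'$. Write $\mathbb E'$ for integration over $b\sim\pi_0$ and $H'$, restricted to $\mathcal B'$.

(b) *The multiplier.* Let $0<\nu\le\log N$. For fixed $H'$ and $\|g\|\le M$, the map $b\mapsto s=b+A(b,\nu)g$ is a bi-Lipschitz bijection with Jacobian $1+g^T\nabla_bA$. Its inverse gives the vector $b$ of Lemma 2(iii), with $t=A(b,\nu)$. On $\mathcal B$,
$$t\le(\|s\|+Mt)/\sqrt\Lambda+\nu/\Lambda,$$
so $t\le C$ and $\mathcal B'$ holds. Thus, up to a negligible error,
$$\mathbb P(x_1>0,\mu_1>\nu)=\mathbb E'\Big[\frac{\pi_t(b)}{\pi_0(b)}\int_{\|g\|\le M}\mathbf 1_{\{D>0\}}(1+g^T\nabla_bA)\,\pi_t(g\mid b)\,dg\Big].$$
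The restriction on $g$ can be dropped at negligible cost.

The quantities $t$, $b^TR/K$, and $\|R\|/\sqrt K$ differ from $a'$, $\kappa'$, and $\varsigma'$ by $O(\nu/N)$. The argument of $Q$ in (19) is therefore at least $c\nu$, and equals $u(a')+\nu/\varsigma'+O((1+\nu)^2/N)$. Since $\|\nabla_bA\|\le\Lambda^{-1/2}$, (18) shows that $g^T\nabla_bA$ has conditional second moment $O(N^{-2})$. Cauchy–Schwarz and the symmetry $g\mapsto-g$ now give
$$\mathbb P(\mu_1>\nu)=2\mathbb E'\big[W(a')\,Q(u(a')+\nu/\varsigma')\big]+O(e^{-c\nu^2}/N). \tag{20}$$
On $\mathcal B$ we have $\mu_1\le C\sqrt N$, so (20) at $\nu=\log N$ controls the remaining tail. Integrating over $\nu$ yields $\mathbb E\mu_1^2\le C$ and
$$\mathbb E\mu_1=\mathbb E'\big[W(a')\,\varsigma'P_1(u(a'))\big]+O(1/N). \tag{21}$$

(c) *The coordinate.* Now take $\nu=0$ and deterministic $t\in(0,2B]$. On $\mathcal B$, Lemma 2(i) and (ii) show that $\mathbf 1_{\{x_1>t\}}$ equals $\mathbf 1_{\{t\le A(b,0),\,D>0\}}$ outside a set of $t$ of length at most $2\mu_1/\Lambda$, almost surely. Integrate against $f'(t)$ and use (18), (19), and symmetry. This gives
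$$\mathbb Ef(|x_1|)=f(0)+2\mathbb E'\int_0^{a'}f'(t)W(t)Q(u(t))\,dt+O(1/N). \tag{22}$$

Next, $g^Ts=g^Tb+t\|g\|^2$. On $\mathcal B'$, direct integration against (18) gives
$$\mathbb E[g^Tb\,\mathbf 1_{\{D>0\}}\mid b,H']=\frac{\kappa'}{\varsigma'}\phi(u(t))-t\chi'Q(u(t))+O(1/N),$$
$$\mathbb E[\|g\|^2\mathbf 1_{\{D>0\}}\mid b,H']=Q(u(t))+O(1/N).$$
The second formula holds because $D$ depends on only one direction of $g$. Since $\mathbb E[\mu_1|g^Ts|]\le C$, the exceptional set of $t$ again contributes $O(1/N)$. Hence
$$\mathbb E[x_1g^Ts]=2\mathbb E'\int_0^{a'}W(t)\Big[\frac{\kappa'}{\varsigma'}\phi(u(t))+t(1-\chi')Q(u(t))\Big]dt+O(1/N). \tag{23}$$

(d) *Restoring the antenna.* The main terms in (20)–(23) have the form $\mathbb E'\Phi(q'(b))$, where $\Phi$ has bounded $C^2$ norm on $\mathcal K$. As $s\sim\pi_0$, we may rename $b$ as $s$. We claim that
$$\mathbb E\big[\|q'(s)-q\|\mathbf 1_{\mathcal B}\big]=O(1/N). \tag{24}$$

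The first coordinates agree. For the second, (11) and the comparison in the proof of Lemma 2, applied at $t=\nu=0$, give
$$0\le K(\kappa'-\kappa)\le2x_1g^TR(s,0).$$
Here $|x_1|\le2B$ on $\mathcal B$, and $\mathbb E|g^TR(s,0)|\le1$ by independence.

For the last two coordinates, let $F$ be $\|R(\cdot,0)\|/\sqrt K$ or $A(\cdot,0)$. Each is $C/\sqrt N$-Lipschitz. By (14), the difference on $\mathcal B$ is almost surely at most
$$\frac{C\mu_1}N+\int_{-2B}^{2B}|g^T\nabla F(s-tg)|\,dt .$$
By (18), the integrand has mean at most $CN^{-1/2}\,\mathbb E[|t|\|b\|/K+K^{-1/2}]=O(1/N)$. This proves (24).

Taylor's formula on the convex set $\mathcal K$ now gives $\mathbb E'\Phi(q')=\Phi(\bar q)+O(1/N+V)$. Since $\bar\chi-1$ is negligible, we may evaluate $\Phi$ at $\chi'=1$, where $W\equiv1$. This yields (15)–(17). ∎

**Solving the equations.** Exchangeability of the antennas, (10), and (11) give the exact relations
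$$\mathbb E\mu_1=\lambda\mathbb Ea,\qquad \mathbb E[x_1g^Ts]=\delta(1-\mathbb E\kappa),\qquad \delta\,\mathbb E(\kappa-\varsigma^2)=\rho\,\mathbb Ex_1^2+\lambda\mathbb Ea^2 .$$
Put $\varepsilon=1/N+V$. The first relation and (15) give
$$\lambda\bar\theta/(\rho+\bar\kappa)-P_1(\bar\theta)=O(\varepsilon).$$
The left side has slope at least $c$ in $\bar\theta$, so $\bar\theta=\Theta(\bar\kappa)+O(\varepsilon)$. The second relation and (17) then give $G(\bar\kappa)=O(\varepsilon)$. Since $G'\le-\delta$, we obtain $(\bar\kappa,\bar\theta)=(\kappa_*,\theta_*)+O(\varepsilon)$. The third relation and (16) give
$$\delta\bar\kappa=\bar\varsigma^2\Big[\delta+\frac{\rho P_2(\bar\theta)+\lambda\bar\theta^2}{(\rho+\bar\kappa)^2}\Big]+O(\varepsilon).$$
At $(\kappa_*,\theta_*)$, the bracket equals $\delta/(\kappa_*\tau_*^2)$, by (3) and $P_0=P_2+\theta P_1$. Therefore
$$\bar q=(1,\kappa_*,\varsigma_*,a_*)+O(1/N+V). \tag{25}$$

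**Concentration.** It remains to prove $V=O(1/N)$ and the tail bounds. We first obtain a rough bound and then improve it.

Take $(s,H)$ and $(\tilde s,\tilde H)$ in $\mathcal B$, and mark the quantities of the second problem by tildes. Put $d=\|s-\tilde s\|+\sqrt K\|H-\tilde H\|$. Then $d\le C\sqrt N$, and $d$ is at most $\sqrt2$ times the Euclidean distance in the underlying standard Gaussian coordinates. The difference $L-\tilde L$ does not depend on the amplitude, and its gradient has norm at most $Cd$ on $[-2B,2B]^N$. Since $\tilde L(\tilde x,\tilde a)\le\tilde L(x,a)$,
$$L(\tilde x,\tilde a)-L(x,a)\le Cd\,\|\tilde x-x\|. \tag{26}$$
Together with (12) and $\|\tilde x-x\|\le C\sqrt N$, this gives
$$\|r-\tilde r\|^2+N(a-\tilde a)^2+\|\mu-\tilde\mu\|^2\le Cd\sqrt N .$$
Hence the coordinates of $q$ change by at most $C(d/\sqrt N)^{1/2}$. The same holds for $N^{-1}\sum_ih(\mu_i)$ with any fixed Lipschitz $h$. By Gaussian isoperimetry, conditionally on $\mathcal B$, each of these variables deviates from its median by more than $t$ with probability at most $Ce^{-cNt^4}$. In particular, $V=O(N^{-1/2})$.

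We now prove (ii). Let $\rho_0>0$ be the minimum of $\kappa_*^2$ over the admissible parameters. If $\rho\ge\rho_0$, then (9) follows from (12). Otherwise,
$$P_0(\theta_*)=\delta(1-\kappa_*)(1+\rho/\kappa_*)\le\delta(1-\kappa_*^2)\le\delta(1-\rho_0).$$
Choose a Lipschitz $h$ with $\mathbf 1_{[0,\eta]}\le h\le\mathbf 1_{[0,2\eta]}$ on $[0,\infty)$. For a small constant $\eta$, (15) and (25) give $\mathbb Eh(\mu_1)\le\delta(1-3\rho_0/4)$. By the concentration just proved, the set $S=\{i:\mu_i\le\eta\}$ has at most $(1-\rho_0/2)K$ elements outside a negligible event.

For a unit vector $e$ and $t\le1$, the chi-square bound gives $\mathbb P(\|He\|\le t)\le(2t)^K$. Take an $\epsilon_0$-net of the unit sphere on each set of at most $(1-\rho_0/2)K$ coordinates. The probability that $\|H\|\le M$ and some corresponding column submatrix has least singular value below $\epsilon_0$ is at most
$$2^N(3/\epsilon_0)^{(1-\rho_0/2)K}\big(2(M+1)\epsilon_0\big)^K .$$
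This is negligible for a small constant $\epsilon_0$. Let $\mathcal G$ be $\mathcal B$ with these two exceptional events removed.

For $i\notin S$, we have $|x_i|=a$ and $\mu_i>\eta$. With $t_i=\tilde a-\operatorname{sgn}(x_i)\tilde x_i\in[0,4B]$, it follows that
$$\Delta_i^2\le2t_i^2+2(\tilde a-a)^2\le C\mu_it_i+2(\tilde a-a)^2 .$$
On $\mathcal G$ we also have $\epsilon_0\|\Delta_S\|\le\|H\Delta\|+M\|\Delta_{S^c}\|$. These two bounds and (12) prove (9).

Finally, (9) and (26) give $\|\tilde x-x\|\le Cd$ on $\mathcal G$, and (12) then gives $\sqrt N|\tilde a-a|\le Cd$. Thus $\chi,\kappa,\varsigma,a,\ell,p$ are $C/\sqrt N$-Lipschitz on $\mathcal G$ in the standard Gaussian coordinates. Extend them to the whole space with the same Lipschitz constant and apply Gaussian concentration. This gives the required tails about their means, and $V=O(1/N)$. Equation (25), and (16) with $f(t)=t$ and $f(t)=t^2$, identify the means up to $O(1/N)$. The moment bound follows from (11). This proves (i).

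The same argument applies to $N^{-1}\sum_if(|x_i|)$ for a smooth cutoff $f$ near zero. Since $\mathbb P(|\hat X|\le t)\le Ct$, part (iii) follows. ∎

### 4.2. Proof of Proposition 2

Assume first that $\rho>0$. No constant below depends on a lower bound for $\rho$.

Almost surely $x\ne0$ and $r\ne0$. Decompose $x_T=\omega_1x+\sqrt K\omega_3e$, where $\omega_3\ge0$ and $e$ is a unit vector orthogonal to $x$, chosen measurably from $x$. Let $\Pi$ be the projection onto $r^\perp$, and put $\zeta=\sqrt K\,\Pi He$. From $Hx=s-r$ and (10),
$$w=\omega_1(s-r)+\omega_2r+\omega_3\zeta, \tag{27}$$
where
$$\omega_1=\frac\ell p,\qquad \omega_2=\frac{\rho\ell+\lambda a-\omega_1(\rho p+\lambda a^2)}{\delta\varsigma^2},\qquad \omega_3^2=\frac{1-\ell^2/p}\delta .$$
Proposition 1 controls everything in (27) except $\zeta$.

**Lemma 4.** The vector $(s^T\zeta/K,\ \|\zeta\|^2/K)$ is regular around $(0,1)$.

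*Proof.* Let $X$ be the gradient of the convex conjugate of $\frac12(\rho\|\cdot\|^2+\Lambda\|\cdot\|_\infty^2)$. It is Lipschitz, and its derivative $J$ is symmetric and positive semidefinite almost everywhere. The optimality conditions read
$$x=X(H^Tr),\qquad s=r+HX(H^Tr).$$
For fixed $H$, the map $r\mapsto s$ is the Lipschitz gradient of a strongly convex function, hence a bi-Lipschitz bijection. If $\pi_H$ denotes the density of $H$, then $(r,H)$ has density
$$\pi_0\big(r+HX(v)\big)\,\pi_H(H)\,\det\big(I+HJ(v)H^T\big),\qquad v=H^Tr. \tag{28}$$

Write
$$H=\frac{rv^T}{\|r\|^2}+\frac{\zeta e^T}{\sqrt K}+H_0,\qquad H_0=\Pi H(I-ee^T),$$
and condition on $\mathcal F=(r,v,H_0)$. These variables determine $x$, $e$, $Hx$, and $s$. The first factor in (28) is therefore fixed. Consequently, $\zeta$ has conditional density $T/\mathbb E_0T$ with respect to the standard Gaussian measure $\mathbb P_0$ on $r^\perp$, where $T(\zeta)=\det(I+HJH^T)$.

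By the Cauchy–Binet formula, $T$ is the sum of the squares of all minors of $HJ^{1/2}$, including the empty minor. Each minor is affine in $\zeta$, because $\zeta$ enters through a rank-one term. Thus $T=\sum_j(t_j+b_j^T\zeta)^2$ for some scalars $t_j$ and vectors $b_j\in r^\perp$. This has two consequences.

First, Minkowski's inequality gives $\mathbb E_0T^2\le3(\mathbb E_0T)^2$. Hence $\mathbb P(\zeta\in E\mid\mathcal F)\le\sqrt{3\mathbb P_0(E)}$ for every measurable $E$, which gives the required tails. The moment bound follows from $\|\zeta\|\le\sqrt K\|H\|$.

Second, $\|\nabla T\|^2\le4T\sum_j\|b_j\|^2\le4T\,\mathbb E_0T$. Hence
$$\mathbb E\big[\|\nabla\log T\|^2\mid\mathcal F\big]\le4. \tag{29}$$

On $\mathcal G$, a much better bound holds. Differentiation gives
$$\nabla\log T=\frac2{\sqrt K}\,\Pi(I+HJH^T)^{-1}HJe=\frac2{\sqrt K}\,\Pi\Big(\frac{\partial x}{\partial s}\Big)^Te .$$
If only $s$ is changed, to a nearby $\tilde s$, then (9) and the optimality of $\tilde x$ give $c\|\tilde x-x\|^2\le2M\|\tilde s-s\|\|\tilde x-x\|$. Thus $\|\partial x/\partial s\|\le C$, and $\|\nabla\log T\|\le C/\sqrt K$ on $\mathcal G$.

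Gaussian integration by parts, conditionally on $\mathcal F$, gives
$$\mathbb E[s^T\zeta]=\mathbb E[s^T\nabla\log T],\qquad \mathbb E\|\zeta\|^2=K-1+\mathbb E[\zeta^T\nabla\log T].$$
In both expectations on the right, the contribution of $\mathcal G$ is $O(1)$. That of $\mathcal G^c$ is negligible by (29) and Cauchy–Schwarz. ∎

By (27) and $r^T\zeta=0$, the pair $(\alpha_K,(1-1/K)\beta_K)$ is a function of the variables in Proposition 1(i) and Lemma 4. This function is smooth near their limiting values, since $\operatorname{Var}|\hat X|\ge c$. Also $\alpha_K^2+\beta_K\le C\|H\|^2$. Hence $(\alpha_K,\beta_K)$ is regular around the value of this function at the limit.

To compute that value, drop the stars. By (3) and the definition of $\hat X$, the limiting values satisfy $\chi=1$, $\varsigma=\kappa\tau$, and
$$p=\delta(\tau^2-1),\qquad \rho p+\lambda a^2=\delta(\kappa-\varsigma^2),\qquad (\rho+\kappa)\ell+\lambda a=\varsigma\sqrt{2/\pi}.$$
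Substitution gives $\omega_2\kappa=\bar\alpha-\omega_1(1-\kappa)$. The limiting value of $\alpha_K$ is therefore $\omega_1(1-\kappa)+\omega_2\kappa=\bar\alpha$. Since $\varsigma^2-\kappa^2=\kappa^2p/\delta$, that of $\beta_K$ is
$$(\omega_2-\omega_1)^2(\varsigma^2-\kappa^2)+\omega_3^2=\frac{(\bar\alpha-\omega_1)^2p+1-\omega_1^2p}{\delta}=\frac{\bar\alpha^2p-2\bar\alpha\ell+1}\delta=\bar\beta .$$

It remains to treat $\rho=0$. In this case, $x_1=0$ would imply $\mu_1=0$ and $g^TR(s,0)=0$, by (10) and (14). This has probability zero, because $R(s,0)$ is nonzero and independent of $g$. Thus, almost surely, no coordinate of $x$ vanishes.

As $\rho\downarrow0$ with $N$ fixed, the solution converges to the least-norm solution at $\rho=0$. Its sign vector is therefore eventually equal to the one at $\rho=0$. Our bounds are uniform in $\rho$, and $(\bar\alpha,\bar\beta)$ is continuous in $\rho$. The bounds pass to the limit by dominated convergence and Fatou's lemma. ∎

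### 4.3. Completion of the Proofs of Theorem 1 and Corollary 1

Return to a deterministic $s$ with $\|s\|^2=K$. The law of $w$ is invariant under orthogonal maps that fix $s$. Hence
$$w=\alpha_Ks+\sqrt{(K-1)\beta_K}\;U, \tag{30}$$
where $U$ is uniform on the unit sphere of $s^\perp$ and independent of $(\alpha_K,\beta_K)$.

**Proof of (i).** Put $\bar m=m+\|s_{\mathcal I}\|^2$. We may assume $\bar m\le K/4$. We use the following theorem of Diaconis and Freedman [15]. For $1\le j\le d-4$, the first $j$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$ are within $2(j+3)/(d-j-3)$ of $\mathcal N(0,I_j)$ in total variation.

The vector $U_{\mathcal I}$ depends only on the projection of $U$ onto a subspace of dimension at most $m$. Given $(\alpha_K,\beta_K)=(\alpha,\beta)$, the law of $w_{\mathcal I}$ is therefore within $Cm/K$ of
$$\mathcal N\big(\alpha s_{\mathcal I},\ \beta(I_m-s_{\mathcal I}s_{\mathcal I}^T/K)\big).$$
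Removing the rank-one term changes the variance in one direction only, and costs at most $C\|s_{\mathcal I}\|^2/K$.

Let $f_{\alpha,\beta}$ be the density of $\mathcal N(\alpha s_{\mathcal I},\beta I_m)$. Its scores in $\alpha$ and $\beta$ have variances $\|s_{\mathcal I}\|^2/\beta$ and $m/(2\beta^2)$. For $\beta\in[\bar\beta/2,2\bar\beta]$, differentiation shows that its first and second parameter derivatives have $L^1$ norms at most $C\sqrt{\bar m}$ and $C\bar m$. The event that $\beta_K$ leaves this interval is negligible. Taylor's formula and Proposition 2 give
$$\|\mathbb Ef_{\alpha_K,\beta_K}-f_{\bar\alpha,\bar\beta}\|_{L^1}\le C\sqrt{\bar m}/K+C\bar m/K,$$
which proves (6).

**Proof of (ii).** Take $z_0\sim\mathcal N(0,1)$ and a chi variable $\xi$ with $K-1$ degrees of freedom, independent of each other and of everything else. Then $z=z_0s/\sqrt K+\xi U$ is standard Gaussian. By (30), the norm in (7) is at most
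$$C\big(\sqrt K|\alpha_K-\bar\alpha|+\sqrt K|\beta_K-\bar\beta|+|z_0|+|\xi-\sqrt{K-1}|\big).$$
Each term has the stated tail.

**Proof of (iii).** We first show that, for all admissible parameters,
$$K\operatorname{Var}(\alpha_K)\ge\delta\bar\alpha^2/2-o(1). \tag{31}$$
The vector $u=H^Ts\sim\mathcal N(0,I_N)$ is independent of $H_\perp=(I-ss^T/K)H$. After $a$ is eliminated, the objective is
$$K(1-u^Tx/K)^2+F(x),\qquad F(x)=\|H_\perp x\|^2+\rho\|x\|^2+\Lambda\|x\|_\infty^2 .$$
If $u^Tx=1$, its minimum over the multiples of $x$ is $K-(1/K+F(x))^{-1}$. The solutions are thus a common positive multiple of the minimizers of $F$ on $\{u^Tx=1\}$. In particular, $x_T$ depends on $u$ only through $u/\|u\|$.

It follows that $\alpha_K=u^Tx_T/K$ is the product of $\|u\|$ and a variable independent of $\|u\|$. Hence
$$\operatorname{Var}(\alpha_K)\ge(\mathbb E\alpha_K)^2\,\frac{\operatorname{Var}\|u\|}{(\mathbb E\|u\|)^2}=\frac{\bar\alpha^2+o(1)}{2N},$$
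which is (31).

By changing the signs of rows, assume that every $s_k=1$. Choose disjoint subsets $\mathcal I_1,\mathcal I_2\subset\mathcal I$ of size $j$, and put $Y_i=j^{-1/2}\sum_{k\in\mathcal I_i}(w_k-\bar\alpha)$. Under the Gaussian law in (6), $\sin Y_1\sin Y_2$ has mean zero.

For $t\ge0$ and a unit vector $e\perp s$, let $h(t)=\mathbb E\cos(\sqrt{t(K-1)}\,e^TU)$. Its first two derivatives are bounded uniformly in $K$. Also $h(t)\to e^{-t/2}$ and $h'(t)\to-\frac12e^{-t/2}$, uniformly on bounded sets. By (30),
$$2\,\mathbb E[\sin Y_1\sin Y_2]=\mathbb E\Big[h(2\beta_K)-\cos\big(2\sqrt j(\alpha_K-\bar\alpha)\big)\,h\big((2-4j/K)\beta_K\big)\Big].$$
Proposition 2 gives $\mathbb E(\alpha_K-\bar\alpha)^4=O(K^{-2})$ and $\mathbb E(\beta_K-\bar\beta)^2=O(K^{-1})$. Expanding the cosine and $h$, we obtain
$$\mathbb E[\sin Y_1\sin Y_2]=\frac jK\,e^{-\bar\beta}\Big[K\mathbb E(\alpha_K-\bar\alpha)^2-\bar\beta+o(1)+O(j/K)\Big],$$
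where the $o(1)$ term is uniform in $j$.

By (31), the bracket is at least $\epsilon/4$ when $K$ is large and $j\le c'_\epsilon K$, for a small $c'_\epsilon>0$. Take $j=\min\{\lfloor m/2\rfloor,\lfloor c'_\epsilon K\rfloor\}$. Since the test function is bounded by one, (iii) follows. ∎

**Proof of Corollary 1.** The function $z\mapsto\Psi(\bar\alpha s+\bar\beta^{1/2}z)$ has mean zero. By (5), it is $CL_\psi/\sqrt K$-Lipschitz on the ball $\|z\|\le2\sqrt K$, whose complement is negligible. Compose it with the projection onto this ball and apply Gaussian concentration. Together with (5) and (7), this gives the upper bound in (i).

For $\psi(u,v)=uv$ we have $\Psi(w)=\alpha_K-\bar\alpha$. The lower bound then follows from (31), the fourth-moment bound, and the Paley–Zygmund inequality. Part (ii) follows from (6) with $m=1$. ∎

## 5. Proof of Theorem 2

Write $L_H(x)=L(x,\|x\|_\infty)$. By (11), all minimizers lie in $\mathcal X=[-B,B]^N$. Call $x\in\mathcal X$ an *$\eta$-minimizer* if $L_H(x)\le\min L_H+\eta N$. Below, "w.h.p." means with probability tending to one. The proof rests on the following stability property.

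**(S)** For every $\epsilon>0$ there is $\eta\in(0,\epsilon]$, depending only on $\epsilon$ and $B$, such that w.h.p. any two $\eta$-minimizers satisfy $\|\operatorname{sgn}x-\operatorname{sgn}x'\|^2\le\epsilon N$.

For a Gaussian channel, (S) follows from Proposition 1(ii) and (iii), after rotating and rescaling $s$. Indeed, for any $t>0$, the signs of $x$ and $\hat x$ differ in at most $\#\{i:|\hat x_i|\le t\}+\|x-\hat x\|^2/t^2$ positions.

### 5.1. Bounded Channel Coefficients

Suppose that $\sqrt K|H_{ki}|\le T$ for a constant $T$. In this subsection, constants may depend on $T$ and $\psi$.

We use the following consequence of [16, Corollary 3.12 and Remark 3.13]. For independent centered entries with variance $1/K$ and this bound, $\|H\|\le M'$ w.h.p., where $M'$ depends on $B$ but not on $T$.

**Lemma 5.** Let $\psi(\cdot,s_k)$ and its first three derivatives be uniformly bounded. Let $|t|\le1$, and let $\mathcal D\subset\mathcal X^2$ be deterministic and nonempty. Put
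$$\mathcal V(H)=\inf_{(x,x')\in\mathcal D}\big[L_H(x)+L_H(x')+tK\,\Psi(H\operatorname{sgn}x)\big].$$
If $H^{\rm G}$ is a Gaussian channel, then $\mathcal V(H)/N$ and $\mathcal V(H^{\rm G})/N$ are within $o(1)$, in probability, of the same deterministic sequence.

*Proof.* Fix $\epsilon\in(0,1)$. Choose a subset of $\mathcal D$ with at most $(C/\epsilon)^{2N}$ points that approximates each $(x,x')$ within $\epsilon$ in the maximum norm while preserving $\operatorname{sgn}x$. Restricting to this subset changes $\mathcal V$ by at most $C(1+\|H\|^2)\epsilon N$. Next replace the minimum by
$$F=-\vartheta^{-1}\log\sum e^{-\vartheta\cdot\text{objective}},$$
at a cost of at most $2N\vartheta^{-1}\log(C/\epsilon)$. It suffices to prove the claim for $F$ with fixed $\epsilon$ and $\vartheta>0$.

After adding a constant, the contribution $Y_k$ of row $k$ to the objective is nonnegative. Its first derivative in $H_{ki}$ is at most $C(1+Y_k)^{1/2}$ in absolute value, and the next two are bounded. Let $\langle\cdot\rangle$ be the Gibbs average defined by $F$, and $\langle\cdot\rangle_{-k}$ the average with row $k$ deleted. Then
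$$|\partial_{ki}^3F|\le C_\vartheta\langle(1+Y_k)^{3/2}\rangle\le C_\vartheta\langle(1+Y_k)^{3/2}\rangle_{-k}.$$
The second step is Chebyshev's association inequality, since $e^{-\vartheta Y_k}$ decreases in $Y_k$.

The last Gibbs measure does not depend on row $k$. With $H_{ki}=u$ fixed, the expectation of this bound is therefore at most $C_\vartheta(1+|u|^3)$, for any mixture of bounded and Gaussian entries. Replace the entries one at a time by Gaussian ones. The first two moments agree, so Taylor's formula bounds each change in $\mathbb EF$ by $O(K^{-3/2})$. The total change is $O(\sqrt N)$.

Finally, let $F_{-k}$ be $F$ with row $k$ deleted. Jensen's inequality gives $0\le F-F_{-k}\le\langle Y_k\rangle_{-k}$. The Efron–Stein inequality then gives $\operatorname{Var}F=O(N)$ for both channels. ∎

**Transfer of (S).** Let $\epsilon<1$, and let $\eta$ be the constant in (S) for the Gaussian channel. Apply Lemma 5 with $t=0$, once to $\mathcal X^2$ and once to the pairs with $\|\operatorname{sgn}x-\operatorname{sgn}x'\|^2>\epsilon N$. For $H^{\rm G}$, the two values differ by at least $\eta N$ w.h.p. For $H$, they therefore differ by at least $\eta N/2$ w.h.p. Thus (S) holds for $H$ with the constant $\eta/5$, which does not depend on $T$.

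**Smooth bounded test functions.** Let $\psi$ be as in Lemma 5, and fix $\epsilon>0$. For $H^{\rm G}$, Theorem 1(ii) and (S) give $\eta>0$ such that w.h.p. every $\eta$-minimizer satisfies $|\Psi(H^{\rm G}\operatorname{sgn}x)|\le\epsilon$. Choose a constant $t_0\in(0,1]$ with $t_0K\sup|\Psi|\le\eta N$. Treating $\eta$-minimizers and other points separately, we find that w.h.p.
$$\inf_{x\in\mathcal X}\big[L_{H^{\rm G}}(x)\pm t_0K\Psi(H^{\rm G}\operatorname{sgn}x)\big]\ge\min L_{H^{\rm G}}-t_0K\epsilon .$$
By Lemma 5, the same holds for $H$ with $2\epsilon$ in place of $\epsilon$. Evaluating at $x=\hat x$ gives $|\Psi(w)|\le2\epsilon$ w.h.p.

**Pseudo-Lipschitz test functions.** We show that no small set of users receives a substantial share of the energy. Fix $\epsilon>0$, and take $\eta$ from (S).

For a set $\mathcal J$ of users, let $x^{\mathcal J}\in\mathcal X$ be the least-norm minimizer with those rows deleted. It is independent of the deleted block $H_{\mathcal J}$. Given $x^{\mathcal J}$, the rows of this block are independent, and their inner products with $x^{\mathcal J}$ and $\operatorname{sgn}x^{\mathcal J}$ are sub-Gaussian. Chernoff's bound gives
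$$\mathbb P\big(\|H_{\mathcal J}x^{\mathcal J}\|^2+\|H_{\mathcal J}\operatorname{sgn}x^{\mathcal J}\|^2>\eta N/4\big)\le2^{|\mathcal J|}e^{-c\eta N}.$$
For a small enough $\iota>0$, a union bound shows that w.h.p. none of these events occurs with $|\mathcal J|\le\iota K$. Decrease $\iota$ so that $2B^2\iota K\le\eta N/2$. Then
$$L_H(x^{\mathcal J})\le\min L_H+2\|s_{\mathcal J}\|^2+2\|H_{\mathcal J}x^{\mathcal J}\|^2\le\min L_H+\eta N .$$
By (S), w.h.p. all such sets satisfy
$$\|w_{\mathcal J}\|\le\|H_{\mathcal J}\operatorname{sgn}x^{\mathcal J}\|+M'\|x_T-\operatorname{sgn}x^{\mathcal J}\|\le(1+M')\sqrt{\epsilon N}.$$

Since $\|w\|^2\le M'^2N$, the set $\{k:|w_k|>u_0\}$ has at most $\iota K$ elements for a large constant $u_0\ge1$. Hence $K^{-1}\sum_kw_k^2\mathbf 1_{\{|w_k|>u_0\}}\le C\epsilon$ w.h.p.

Cutting off and mollifying a pseudo-Lipschitz $\psi$ gives a function as in Lemma 5. Its error at $(u,s_k)$ is at most $\epsilon+Cu^2\mathbf 1_{\{|u|>u_0\}}$, with $C$ independent of $u_0$. For large $u_0$, both the empirical average and the Gaussian expectation of this error are $O(\epsilon)$. Since $\epsilon$ is arbitrary, $\Psi(w)\to0$ in probability for bounded coefficients.

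### 5.2. Removing the Boundedness Condition

Truncate each $\sqrt KH_{ki}$ at a large level $T$, then center and rescale it. This gives a channel $\tilde H$ of the type treated in Section 5.1. The matrix $E=H-\tilde H$ has independent centered entries. By uniform integrability, their variances are at most $\epsilon_T^2/K$, where $0<\epsilon_T\to0$ as $T\to\infty$.

The spectral norm of $E$ need not be small. As in work on heavy-tailed matrices [14], we use its norm on the cube instead. Let $E_i$ be the columns of $E$, and let $\varepsilon_i$ be independent uniform signs. Symmetrization and the contraction inequality give
$$\mathbb E\sup_{\|x\|_\infty\le1}\|Ex\|=\mathbb E\sup_{\|u\|\le1}\sum_i|E_i^Tu|\le\frac{N\epsilon_T}{\sqrt K}+2\,\mathbb E\Big\|\sum_i\varepsilon_iE_i\Big\|\le C\epsilon_T\sqrt N .$$
Thus, with probability at least $1-C\sqrt{\epsilon_T}-o(1)$, this supremum is at most $\sqrt{\epsilon_TN}$ and $\|\tilde H\|\le M'$. On that event,
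$$\sup_{x\in\mathcal X}|L_H(x)-L_{\tilde H}(x)|\le C\sqrt{\epsilon_T}\,N,$$
with $C$ independent of $T$.

Fix $\epsilon>0$. The constant $\eta$ in (S) does not depend on $T$. For large $T$, the solution $\hat x$ for $H$ is therefore an $\eta$-minimizer for $\tilde H$. If $\tilde x$ is the solution for $\tilde H$, then (S) gives
$$\|H\operatorname{sgn}\hat x-\tilde H\operatorname{sgn}\tilde x\|\le\sqrt{\epsilon_TN}+M'\sqrt{\epsilon N}$$
outside a further event of probability $o(1)$. Apply (5) and the result of Section 5.1. Letting $K\to\infty$, then $T\to\infty$, and finally $\epsilon\to0$ proves that $\Psi(w)\to0$ in probability.

For $\sigma>0$, the SEP statement follows by taking the bounded function $\psi(u,v)=Q(uv/\sigma)$. For $\sigma=0$, bound the error indicator above and below by Lipschitz functions and use $\bar\beta\ge c$. ∎

## 6. Concluding Remarks

The lower bound in Theorem 1(iii) requires at least two users and the stated parameter condition. We have not shown that the $O(1/K)$ bound on a single user's SEP is attained. Theorem 2 gives convergence in probability without a rate. Complex-valued and correlated channels are not covered by the present proofs.
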